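\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\bar{v}}

\begin{document}

\title{On Ranking Bids by Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the equilibrium comparative statics of Pease and Whitmeyer (2026). These concern symmetric, strictly increasing equilibria with exchangeable types and known outside options, under regularity conditions that we weaken. In first-price auctions with known values and a common lowest bid, greater risk aversion weakly raises bids. In second-price and unit-demand uniform-price auctions, it weakly lowers them. Each proof chooses units for the two utility functions in which a violation of the ranking exposes a profitable deviation. No utility function is differentiated, so the results extend to concave utilities with kinks.
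\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords:}} Auctions; Risk Aversion\\
\textbf{\textit{JEL Classifications:}} D44; D81

\section{Introduction}

The effect of risk aversion on bids depends on the auction's rules. In a first-price auction for a good of known value, a bidder can insure against losing by bidding more. In a second-price auction for a good of uncertain value, she can avoid a risky purchase by bidding less. Turning these observations into statements about equilibrium takes an argument, because when all bidders become more risk averse, each one faces different competition. How little does that argument need?

The classic first-price result is for independent private values.\footnote{See \citet{holt}, \citet{rs}, and \citet{mr}. \citet{hmz} study its consequences for reserve prices.} \citet{pw} allow exchangeable types and known, type-dependent outside options. They show that across smooth, symmetric, strictly increasing equilibria, greater risk aversion weakly raises first-price bids when values are known and the lowest bid is fixed (their Theorem~4.2). They also show that it weakly lowers second-price and uniform-price bids (their Theorem~5.1 and Corollary~5.2). We reprove all three results under weaker hypotheses. Their ``safety'' ranking of individual bids is neither used nor reproved.

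The proofs of the first-price result that we know share a four-step plan. One turns the first-order condition into a differential equation involving the ratio \((u(x)-u(s))/u'(x)\), where \(x\) is the payoff from winning and \(s\) is the outside option. One shows that this ratio rises with risk aversion. One shows that it rises with \(x\). Finally, one ranks the solutions of the two differential equations.\footnote{The plan goes back at least to \citet{rs} and is the one in Appendix~A.2 of \citet{pw}. The second step follows from \citet{pratt}, and a standard tool for the fourth is Lemma~2 of \citet{mw}. The textbook version \citep[Chapter~4]{krishna} is shorter because it treats only the case in which one of the two populations is risk neutral.}

Our proof dispenses with the differential equation, the ratio, and both of the ratio's monotonicity properties. Suppose the ranking fails, and take a type at which it fails by at least as much as at any lower type. This type has two winning payoffs, one in each equilibrium. We scale \emph{both} utility functions to equal money at \emph{both} payoffs. In these units, the more risk-averse bidder gains strictly more from winning, and she pays no more for an extra chance of it. So either she should bid more or her counterpart should bid less. Checking this requires only the product rule, applied to a risk-neutral payoff.

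A different choice of units handles the second-price auction. There we make the two utilities touch at the outside option. The more risk-averse bidder then values every prize weakly less, so she cannot be the one willing to pay more. This also explains why the two formats give opposite signs. Greater risk aversion acts like a \emph{worse outside option} in the first-price auction and like a \emph{worse prize} in the second-price auction.\footnote{Our gain is smaller in the second-price case, where the usual argument is already short: it derives an indifference condition for the pivotal bidder, as in \citet{mw}, and compares certainty equivalents. We use the same idea but skip the derivation. On bidding for risky goods, see also \citet{ew}.}

The individual ingredients are familiar. Lemma~\ref{lem:units} is a normalized form of the comparison of utility functions in \citet{pratt}, and chords of a concave transformation also underlie the safety order of \citet{safe}. Examining a point where a gap is largest is the usual maximum-principle device. Standing in for risk-averse bidders with risk-neutral ones is an idea that \citet{cg} use to compare revenues. What we add is the choice of the two equilibrium payoffs as the points of normalization, together with a pair of opposite deviations that stay between them.

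\section{Auxiliary Results}

Throughout, \(u\colon\mathbb{R}\to\mathbb{R}\) is a strictly increasing, concave utility function. The more risk-averse utility is \(\hat u=\phi\circ u\), where \(\phi\) is strictly increasing and concave on the open interval \(u(\mathbb{R})\). Thus \(\hat u\) is strictly increasing and concave as well. Concavity is always meant weakly, and none of these functions need be differentiable.

To \emph{choose units} is to apply a positive affine transformation to \(u\) and another to \(\hat u\). Doing so leaves preferences, and hence equilibria, unchanged. The rescaled utilities are again linked by a strictly increasing, concave function, which we still call \(\phi\).

\begin{lemma}\label{lem:units}\leavevmode
\begin{enumerate}
\item Given \(x<y\), choose units so that \(u(x)=\hat u(x)=x\) and \(u(y)=\hat u(y)=y\). Then \(u(z)\ge z\) and \(\hat u(z)\ge z\) for \(z\in[x,y]\), and \(\hat u(s)\le u(s)\) for \(s\le x\).
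\item Given \(s\), we can choose units so that \(u(s)=\hat u(s)=0\) and \(\hat u\le u\) everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each of \(u\), \(\hat u\), and \(\phi\) is concave and fixes \(x\) and \(y\). Each therefore lies weakly above the identity on \([x,y]\) and weakly below it elsewhere. If \(s\le x\), then \(u(s)\le x\), so \(\hat u(s)=\phi(u(s))\le u(s)\).

(2) Subtract constants so that both utilities vanish at \(s\). Then \(\phi(0)=0\), and a supporting line gives \(\phi(r)\le cr\) for all \(r\), with \(c>0\) because \(\phi\) is strictly increasing. Divide \(\hat u\) by \(c\).
\end{proof}

\section{Equilibrium Analysis: First-price Auctions}\label{sec:fpa}

There are \(n\ge2\) bidders, whose types \(V_1,\dots,V_n\in[\vl,\vh]\) are exchangeable. A type-\(v\) bidder receives the monetary payoff \(v-b\) from winning with bid \(b\), and the outside option \(s(v)\in\mathbb{R}\) from losing. For bidder \(i\), let
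\[
T\coloneqq\max_{j\ne i}V_j,\qquad\text{and}\qquad q(v,t)\coloneqq\mathbb{P}(T\le t\mid V_i=v).
\]
All conditioning refers to fixed versions of the conditional distributions, and in equilibrium every type in \((\vl,\vh)\) best responds.

\begin{assumption}\label{as:q}
For each \(v\in(\vl,\vh)\), the function \(q(v,\cdot)\) is differentiable on \((\vl,\vh)\), with a strictly positive derivative at \(t=v\).
\end{assumption}

Write \(E_1(u)\) for the set of symmetric equilibrium bid functions \(\beta\) under \(u\) that are strictly increasing and continuous on \([\vl,\vh]\), and that on \((\vl,\vh)\) are differentiable and satisfy \(\beta(v)\le v-s(v)\). Define \(E_1(\hat u)\) in the same way.

We say that a bidder \emph{reports} \(t\) if she places type \(t\)'s bid. By Assumption~\ref{as:q}, an interior report ties with probability zero. Measuring utility relative to the outside option, any \(\beta\in E_1(u)\) therefore satisfies
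\begin{equation}\label{eq:ic}
q(v,t)\bigl[u(v-\beta(t))-u(s(v))\bigr]\le q(v,v)\bigl[u(v-\beta(v))-u(s(v))\bigr]
\end{equation}
for all \(v,t\in(\vl,\vh)\), and likewise under \(\hat u\).

\begin{theorem}\label{thm:fpa}
Let Assumption~\ref{as:q} hold. If \(\beta\in E_1(u)\), \(\hat\beta\in E_1(\hat u)\), and \(\hat\beta(\vl)\ge\beta(\vl)\), then \(\hat\beta\ge\beta\) on \([\vl,\vh]\).
\end{theorem}

The proof is in Appendix~\ref{a:fpa}. The theorem contains Theorem~4.2 of \citet{pw}, whose hypotheses imply ours. In particular, they require \(u\), \(\phi\), \(q(v,\cdot)\), and the bid functions to be \(C^1\), and the two lowest bids to be equal.\footnote{Allowing kinks has content. Take two bidders with independent uniform types on \([0,1]\), \(s(v)=-v\), and \(\hat u(z)=\min\{z,z/2\}\). Against \(\hat\beta(v)=v\), a bid \(t\in[0,1]\) gains \(t(3v-t)/2\) if \(t\le v\) and \(t(2v-t)\) if \(t\ge v\), so \(\hat\beta\in E_1(\hat u)\). Every type's winning payoff is at the kink, where the ratio used in the classical proof is undefined.}

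To see the intuition, think of a bidder as buying probability of winning. Where the ranking fails, the more risk-averse bidder has the larger winning payoff, \(y>x\). In the units of Lemma~\ref{lem:units}(1), her outside option is also weakly worse, so a win is worth strictly more to her. Where the failure is at a running maximum, her bid function is weakly flatter, so probability is weakly cheaper for her. The two bidders cannot then both be content to buy the same amount. We test this by letting the more risk-averse bidder raise her bid and the other lower hers. Both winning payoffs move into \([x,y]\), where money is a lower bound for both utilities, so a deviation that looks profitable when winnings are counted in money really is profitable.

\section{Equilibrium Analysis: Second-price Auctions}\label{sec:spa}

We keep the types and outside options of \S\ref{sec:fpa}. The winner now pays the highest rival bid, and the good may be risky. A type-\(v\) bidder who buys it at price \(p\) receives \(W-p\), where \(W=W(v,V_{-i})\) is a real random variable that may depend on her rivals' types. Given a bid function \(\beta\), her expected utility from winning when the highest rival type is \(z\) is
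\[
m_v(z)\coloneqq\mathbb{E}\bigl[u(W-\beta(z))\mid V_i=v,\ T=z\bigr].
\]

Write \(E_2(u)\) for the set of continuous, strictly increasing, symmetric equilibrium bid functions under \(u\) such that \(m_v\) is continuous at \(z=v\) for each \(v\in(\vl,\vh)\). Define \(\hat m_v\) and \(E_2(\hat u)\) in the same way from \(\hat u\) and \(\hat\beta\). As is implicit in \citet{pw}, the values \(m_v(v)\) and \(\hat m_v(v)\) and the equilibrium expected utilities are taken to be finite.

\begin{theorem}\label{thm:spa}
Let Assumption~\ref{as:q} hold. If \(\beta\in E_2(u)\) and \(\hat\beta\in E_2(\hat u)\), then \(\hat\beta\le\beta\) on \([\vl,\vh]\).
\end{theorem}

The proof is in Appendix~\ref{a:spa}. The theorem contains Theorem~5.1 of \citet{pw}, and it requires differentiability of neither the utilities nor the bid functions.

In this auction, changing one's bid only adds or removes wins. In the units of Lemma~\ref{lem:units}(2), losing is worth zero to both bidders. Were the more risk-averse bidder to pay more for the marginal win, it would be worth strictly less to her than to her counterpart. Either she would want to give it up, or her counterpart would want more wins like it.

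\subsection{Uniform-Price Auctions}

Suppose that \(K\in\{2,\dots,n-1\}\) identical units go to the \(K\) highest bidders, each of whom demands one unit and pays the highest losing bid. Let \(T\) now denote the \(K\)th highest rival type, and define \(q\), \(m_v\), \(\hat m_v\), and \(E_2\) for this auction accordingly.

\begin{corollary}
In the uniform-price auction, let Assumption~\ref{as:q} hold. If \(\beta\in E_2(u)\) and \(\hat\beta\in E_2(\hat u)\), then \(\hat\beta\le\beta\) on \([\vl,\vh]\).
\end{corollary}

\begin{proof}
Apart from ties, which have probability zero, a bidder with interior report \(t\) wins exactly when \(T\le t\), and she then pays type \(T\)'s bid. The proof of Theorem~\ref{thm:spa} uses nothing else about the rules.
\end{proof}

\appendix

\section{Omitted Proofs}

\subsection{Theorem~\ref{thm:fpa} Proof}\label{a:fpa}

\begin{proof}
Suppose the conclusion fails. By continuity, \(\beta(w)>\hat\beta(w)\) for some \(w<\vh\). Let \(v\) maximize \(\beta-\hat\beta\) on \([\vl,w]\). The maximum is positive, so \(v>\vl\). The gap is no larger to the left of \(v\), so \(\hat\beta'(v)\le\beta'(v)\). Abbreviate \(q(t)\coloneqq q(v,t)\) and \(s\coloneqq s(v)\), and set
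\[
x\coloneqq v-\beta(v),\qquad\text{and}\qquad y\coloneqq v-\hat\beta(v).
\]
Then \(s\le x<y\). Choose units as in Lemma~\ref{lem:units}(1).

For \(t\) just below \(v\), the payoff \(v-\beta(t)\) lies in \([x,y]\). For \(t\) just above \(v\), so does \(v-\hat\beta(t)\). On \([x,y]\) both utilities are at least the identity, with equality at the endpoints, so \eqref{eq:ic} gives
\begin{align*}
q(t)\bigl[v-\beta(t)-u(s)\bigr]&\le q(v)\bigl[x-u(s)\bigr]&&\text{for \(t\) just below \(v\)},\\
q(t)\bigl[v-\hat\beta(t)-\hat u(s)\bigr]&\le q(v)\bigl[y-\hat u(s)\bigr]&&\text{for \(t\) just above \(v\)}.
\end{align*}
Both lines are equalities at \(t=v\). Hence, at \(t=v\), the first left-hand side has a nonnegative derivative and the second a nonpositive one. Together with \(\hat\beta'(v)\le\beta'(v)\), this says that
\[
q'(v)\bigl[y-\hat u(s)\bigr]\ \le\ q(v)\hat\beta'(v)\ \le\ q(v)\beta'(v)\ \le\ q'(v)\bigl[x-u(s)\bigr].
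\]
This is impossible, since \(q'(v)>0\), \(y>x\), and \(\hat u(s)\le u(s)\).
\end{proof}

\subsection{Theorem~\ref{thm:spa} Proof}\label{a:spa}

\begin{proof}
Suppose the conclusion fails. By continuity, \(\hat\beta(v)>\beta(v)\) for some \(v\in(\vl,\vh)\). Choose units as in Lemma~\ref{lem:units}(2) with \(s=s(v)\), so that losing yields zero under both utilities. For every realization of \(W\),
\[
\hat u\bigl(W-\hat\beta(v)\bigr)\le u\bigl(W-\hat\beta(v)\bigr)<u\bigl(W-\beta(v)\bigr).
\]
Thus \(\hat m_v(v)<m_v(v)\), and so \(m_v(v)>0\) or \(\hat m_v(v)<0\).

If \(m_v(v)>0\), continuity gives an interior \(t>v\) with \(m_v>0\) on \((v,t]\). Under \(u\), reporting \(t\) instead of \(v\) adds exactly the wins with \(T\in(v,t]\). If \(\hat m_v(v)<0\), there is an interior \(t<v\) with \(\hat m_v<0\) on \((t,v]\). Under \(\hat u\), reporting \(t\) removes exactly the wins with \(T\in(t,v]\). By Assumption~\ref{as:q}, each of these events has positive probability given \(V_i=v\). In either case type \(v\) has a profitable deviation, a contradiction.
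\end{proof}

\end{document}
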